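# False Positives in the Semirandom Recovery of Planted r-Colorable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Louis, Paul and Raghavendra (COLT 2025) gave a semidefinite program (SDP) that recovers most of an $r$-colorable graph planted in the following model:

- A set $S$ of $k$ vertices induces an arbitrary $r$-colorable graph.
- The other $N=n-k$ vertices induce a supergraph of $G(N,p)$.
- The edges between the two parts are arbitrary.

Their analysis allows the output to contain $O(r\sqrt{N/p})$ vertices from outside $S$. We study how far this number of *false positives* can be reduced, for $(\ln N)^7/N\le p\le 1/2$, $r\le\sqrt{Np}$ and $k\ge r\sqrt{N/p}$.

We show that the same SDP has only $O\big(r(r+\ln Np)/p\big)$ false positives. Every algorithm that finds a constant fraction of $S$ has $\Omega(r\ln(Np)/p)$ of them, and exhaustive search attains this bound.

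Our main result is that the extra term $r^2/p$ is a computational barrier when $r\ge n^{\Omega(1)}$, even if $S$ is almost the whole graph. Under the non-uniform Planted Clique Hypothesis at a suitable constant density, polynomial-time algorithms that find a constant fraction of $S$ have at least $r^{2-o(1)}/\sqrt p$ false positives. This is nearly tight for constant $p$. For $p=o(1)$, a sparse analogue of the hypothesis gives the nearly tight bound $r^{2-o(1)}/p$.

## 1. Introduction

In the planted clique problem (Jerrum, 1992), computational difficulty is a feature of weak signals. Cliques much smaller than $\sqrt n$ appear to be out of reach of efficient algorithms, while cliques of size $C\sqrt n$ can be found exactly (Alon et al., 1998). Above that size, more running time buys no more accuracy.

Louis et al. (2025) replace the clique by an arbitrary $r$-colorable graph on a set $S$ of size $k$, and hand the edges leaving $S$ to an adversary. For $k\ge c_\delta r\sqrt{n/p}$ they compute a set $T$ with $|T\cap S|\ge(1-\delta)k$ and $|T|\le(1+\delta)k$. At $p=1/2$, the condition on $k$ agrees with a lower bound of Kothari et al. (2023).

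That lower bound concerns *missed* vertices: small color classes can be hidden in the random part of the graph. It does not say whether an algorithm must also accept vertices that were never planted. This leads to our question. *If an efficient algorithm has to return a constant fraction of $S$, how many other vertices must it return as well?*

We show that the answer is governed by $r^2/p$, and not by $r\sqrt{n/p}$. For polynomially many colors, and under planted clique type assumptions, it exceeds the information-theoretic answer by a factor $r^{1-o(1)}$. In contrast to planted clique, the gap does not close as $k$ grows.

### 1.1. Models and Notation

**Definition 1 (Semirandom Model; Louis et al., 2025)** *Given $n,k,r,p$, put $N=n-k$. A graph $G$ on an $n$-element set $V$ is produced as follows.*

1. *An adversary picks $S\subset V$ with $|S|=k$, and an $r$-colorable graph on $S$.*
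2. *A graph $G_0\sim G(N,p)$ is placed on $V\setminus S$.*
3. *After seeing $G_0$, the adversary adds any edges that have at least one endpoint in $V\setminus S$.*

The adversary may be randomized, and the algorithm knows $n,k,r,p$. Throughout, $N\to\infty$ and

$$\frac{(\ln N)^7}{N}\le p\le\frac12,\qquad r\le\sqrt{Np},\qquad k\ge r\sqrt{N/p}. \tag{$*$}$$

The second condition says that $r^2/p\le N$, so $k$ may be as large as $n-r^2/p$.

For an output $T$, the *false positives* are $T\setminus S$ and the *missed vertices* are $S\setminus T$. An algorithm has *recall* $\beta$ if $\mathbb E|T\cap S|\ge\beta k$ against every adversary.

Our hardness assumptions concern a single independent set.

**Definition 2 (Planted Independent Set)** *To sample from $\mathcal P(m,q,s,a)$, choose a uniform $s$-subset $I\subseteq[m]$. Set $x_u=1$ for $u\in I$ and $x_u=-a$ otherwise. Include each edge $uv$ independently with probability $q(1-x_ux_v)$.*

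A sequence of such distributions with $m\to\infty$ is *hard* if there is no subsequence along which polynomial-size randomized circuits distinguish it from $G(m,q)$ with both error probabilities tending to zero.

**Hypothesis 3 (Planted Clique, $\mathrm{PC}(q)$)** *For a constant $q\in(0,1)$, the distribution $\mathcal P(m,q,s,0)$ is hard whenever $s\le m^{1/2-\Omega(1)}$.*

**Hypothesis 4 (Sparse Planted Independent Set)** *If $q=o(1)$, $mq\ge m^{\Omega(1)}$ and $s\le m^{-\Omega(1)}\sqrt{m/q}$, then $\mathcal P\big(m,q,s,\frac{s}{m-s}\big)$ is hard.*

After complementing the graph, Hypothesis 3 is the usual non-uniform hypothesis for cliques in $G(m,1-q)$. In Hypothesis 4, the value of $a$ makes the expected degrees essentially equal. The resulting two-block model lies polynomially below the Kesten–Stigum threshold. Kothari et al. (2026) prove low-degree hardness up to this size for a quiet planting of this kind. We do not know how to derive Hypothesis 4 from Hypothesis 3.

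**Notation.** We write $\alpha$, $\chi$ and $\vartheta$ for the independence number, chromatic number and Lovász theta function. For a set $H$ of vertex pairs, $V(H)$ is its set of endpoints. "With high probability" (w.h.p.) means with probability $1-o(1)$. We ignore exponentially small errors in sampling coins and solving SDPs.

### 1.2. Our Results

**Benchmarks.** A largest $r$-colorable induced subgraph has $O(r\ln(Np)/p)$ errors of each kind (Theorem 12). The analysis of Louis et al. (2025) bounds both errors of their SDP by $O(r\sqrt{N/p})$. Our first result improves the bound on false positives without changing the SDP.

**Theorem 5 (Informal Version of Theorem 11)** *Under $(*)$, threshold rounding of the SDP of Louis et al. (2025) has, w.h.p., $O(r\sqrt{N/p})$ missed vertices and $O\big(r(r+\ln Np)/p\big)$ false positives.*

For constant $r$ and $p$, the bound on false positives drops from $\sqrt N$ to $\ln N$. Our main result limits any further improvement.

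**Theorem 6 (Informal Version of Theorems 12 and 14)** *Assume $(*)$, fix $\delta>0$, and consider an algorithm with constant recall. For some adversary, with constant probability, its number of false positives is at least:*

- *$\Omega(r\ln(Np)/p)$, whatever its running time;*
- *$r^{2-\delta}/\sqrt p$, if it runs in polynomial time, $r\ge n^{\Omega(1)}$, and $\mathrm{PC}(q)$ holds for a constant $q\ge p+\Omega(1)$;*
- *$r^{2-\delta}/p$, if it runs in polynomial time, $r\ge n^{\Omega(1)}$, $p=o(1)$, and Hypothesis 4 holds.*

For example, $\mathrm{PC}(1/2)$ covers all $p\le 0.49$, and $\mathrm{PC}(0.51)$ covers all $p\le1/2$. For constant $p$, $r=n^{0.1}$ and $k=n/2$, the previous bound was $O(n^{0.6})$. The optimum is $n^{0.2-o(1)}$ in polynomial time, under Hypothesis 3, and $n^{0.1+o(1)}$ in unlimited time.

The table suppresses constants. The last row also suppresses $n^{o(1)}$ factors, and needs the hypotheses and parameter restrictions of Theorem 14 and Proposition 20.

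| | Missed vertices | False positives |
|---|---|---|
| SDP, analysis of Louis et al. (2025) | $r\sqrt{N/p}$ | $r\sqrt{N/p}$ |
| SDP, this paper | $r\sqrt{N/p}$ | $r(r+\ln Np)/p$ |
| Unlimited time | $r\ln(Np)/p$ | $r\ln(Np)/p$, optimal |
| Conditional lower bound for polynomial time | $r\sqrt{N/p}$ | $r^2/p$ |

**Remark 7** *W.h.p. $\chi(G[T])=\Omega\big(p|T\setminus S|/\ln Np\big)$, because $G_0$ has no large independent set. So wherever we prove the bound $r^{2-o(1)}/p$, an efficient algorithm with constant recall cannot guarantee that its output is $r$-colorable, or even $r^{2-\delta}$-colorable. This holds although it is never asked to produce a coloring.*

**Remark 8** *For $\ln Np\ll r\le n^{o(1)}$, we prove that the term $r^2/p$ is necessary only for threshold rounding of the SDP (Proposition 13). Our lower bounds on false positives use the adversary of Definition 1. We make no claim about the model with a random cut.*

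## 2. Overview and Discussion

Section 2.1 outlines the proofs, which are given in full in the appendices. Sections 2.2 and 2.3 relate them to earlier work.

### 2.1. Proof Overview

**SDP Analysis.** Suppose that $w$ vertices outside $S$ receive long vectors. Their Gram matrix has total mass $\Omega(w^2/r)$, and none of this mass lies on edges of $G_0$. For a fixed set of $w\gg r^2/p$ vertices, we show that such a matrix exists with probability $\exp(-\Omega(pw^2/r))$. This is the same order of exponent as for a fixed balanced $r$-coloring to be proper. It survives a union bound over all sets once $w\gg r\ln(Np)/p$.

**Decoys.** Since $G[S]$ is arbitrary, it may consist of many small components. The adversary makes an $m$-vertex part $W$ of the random graph look like one more component. An algorithm that keeps a constant fraction of the true components must then keep a constant fraction of $W$.

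For $m\approx r\ln(Np)/p$, the set $W$ can be an exact copy of the others. For $m\approx r^2/p$ it is far from $r$-colorable. We then need $r$-colorable graphs that are computationally indistinguishable from supergraphs of $G(m,p)$.

**Constructing Decoys.** One could try to cover $G(m,q)$ by about $\sqrt{mq}$ hidden independent sets. Each is hard to detect, but their traces, such as the loss of edges, add up.

We therefore plant blocks in *both* distributions. Within each block, a fraction $\theta$ of the edges is removed. In the first distribution, $\theta$ is always small, so the graph still contains $G(m,p)$ for $p$ slightly below $q$. In the second, $\theta=1$ with constant probability, and those blocks give a coloring. The two laws of $\theta$ have many equal moments.

The key step is Lemma 17. It shows that switching the law of one block changes the acceptance probability of an efficient test by at most $m^{-2}$. Otherwise we obtain an efficiently computable statistic that is extremely small on $G(m,q)$ but has a noticeable mean on the planted graph. We show that on almost every planted graph, editing the edges among constantly many vertices makes the statistic noticeable. Trying all such edits contradicts the hardness hypothesis.

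### 2.2. Comparison to closely related works

**Planted Colorings.** The reduction of Kothari et al. (2023) hides one color class among the non-planted vertices. Proposition 20 adapts it to approximate recovery and to sparse graphs. False positives require the opposite disguise, in which non-planted vertices pass for an entire colorable component. Kothari et al. (2026) extend the algorithm of Louis et al. (2025) to hypergraphs, again with a guarantee of the form $|T|\le(1+\varepsilon)k$.

**Refuting Colorability.** Kothari et al. (2023) show low-degree hardness of refuting $m^{2/3+\varepsilon}$-colorability of $G(m,1/2)$. Potechin and Xu (2025) prove sum-of-squares lower bounds near $\sqrt m$. Our decoys need about $\sqrt{mp}$ colors and conditionally fool all efficient tests. However, they imitate a *supergraph* of $G(m,p)$, which is all that Definition 1 requires.

**Hardness Amplification.** Hirahara and Shimizu (2024) bound the advantage of efficient tests for planted clique. Nagda and Raghavendra (2025) show that low-degree polynomials are optimal tests under the Planted Clique Hypothesis. They also construct planted distributions against which the advantage is an arbitrarily small inverse polynomial. Lemma 17 borrows their strategy of suppressing high-degree terms by vertex noise and then amplifying what remains. Our amplification uses local edits and needs no hypercontractivity, so it also applies to sparse graphs.

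### 2.3. Other related works

Moitra et al. (2016), Steinhardt (2017), and Brennan and Bresler (2019) use adversaries to prove lower bounds in other semirandom models. Grothendieck's inequality was applied to SDPs on sparse random graphs by Guédon and Vershynin (2016). Moment-matched priors are a standard tool for minimax lower bounds (Lepski et al., 1999). Splitting vertices to pass from dense to sparse instances appears in Hajek et al. (2015) and Brennan et al. (2018).

## Appendix A. False Positives of the SDP

The program of Louis et al. (2025) has a vector $\mathbf v_i$ for each vertex, and orthonormal vectors $\mathbf u_1,\dots,\mathbf u_r$. With $\mathbf u=\sum_l\mathbf u_l$, it reads

$$\max\sum_{i\in V}\|\mathbf v_i\|^2\quad\text{subject to}\quad\langle\mathbf v_i,\mathbf v_j\rangle=0\ \ (ij\in E),\qquad\langle\mathbf v_i,\mathbf u\rangle=\|\mathbf v_i\|^2\le1\ \ (i\in V).$$

Since $\|\mathbf u\|^2=r$, the Cauchy–Schwarz inequality gives, for every $W\subseteq V$,

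$$\Big(\sum_{i\in W}\|\mathbf v_i\|^2\Big)^2\le r\,\Big\|\sum_{i\in W}\mathbf v_i\Big\|^2. \tag{1}$$

We use the following known results.

**Fact 9 (Bollobás, 1988; Łuczak, 1991; Coja-Oghlan, 2005)** *Let $H\sim G(m,p)$ with $p\le1/2$. If $mp\ge(\ln m)^7$, then w.h.p. $\alpha(H)=O(\ln(mp)/p)$, $\chi(H)\le mp/\ln(mp)$ and $\vartheta(H)=O(\sqrt{m/p})$. If $mp\to\infty$, then w.h.p. $\vartheta(\overline H)=O(\sqrt{mp})$.*

**Fact 10 (Klein and Rio, 2005)** *Let $Z=\sup_f\sum_e f_e(\xi_e)$, where the $\xi_e$ are independent and $f$ ranges over a countable family. Suppose $|f_e|\le1$ and $\mathbb Ef_e(\xi_e)=0$, and that each sum has variance at most $\sigma^2$. Then for $t>0$,*

$$\mathbb P[Z\ge\mathbb EZ+t]\le\exp\Big(-\frac{t^2}{2\sigma^2+4\,\mathbb EZ+3t}\Big).$$

**Theorem 11 (Formal Version of Theorem 5)** *Assume $(*)$. Take an optimal SDP solution and put $T=\{i\in V:\|\mathbf v_i\|^2\ge1/2\}$. There is an absolute constant $C$ such that w.h.p., for every adversary,*

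$$|S\setminus T|\le Cr\sqrt{N/p},\qquad|T\setminus S|\le C\,\frac{r(r+\ln Np)}{p}.$$

**Proof** The first bound is the argument of Louis et al. (2025). Vectors that are orthogonal along the edges of $G_0$ satisfy $\|\sum_{i\notin S}\mathbf v_i\|^2\le\vartheta(G_0)\sum_{i\notin S}\|\mathbf v_i\|^2$. By (1), $\sum_{i\notin S}\|\mathbf v_i\|^2\le r\vartheta(G_0)$. The planted coloring shows that the optimum is at least $k$. Hence $\sum_{i\in S}(1-\|\mathbf v_i\|^2)\le r\vartheta(G_0)$, so $|S\setminus T|\le2r\vartheta(G_0)$. Now apply Fact 9.

For the second bound, set

$$w=\big\lceil160^2\,r(r+\ln Np)/p\big\rceil,\qquad\mu=\frac{w^2}{16r}.$$

We may assume $w\le N$. Fix $W\subseteq V\setminus S$ of size $w$, and let $A$ be the adjacency matrix of $G_0[W]$. Let $\mathcal K$ be the set of positive semidefinite matrices $X$ indexed by $W$ with all $X_{ii}\le1$ and $\sum_{i<j}|X_{ij}|\le\mu$. Define

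$$Z_W=\sup_{X\in\mathcal K}\sum_{i<j}(p-A_{ij})|X_{ij}|.$$

*Step 1: if $W\subseteq T$, then $Z_W\ge p\mu$.* Let $X$ be the Gram matrix of the vectors in $W$. By (1),

$$\sum_{i\ne j}X_{ij}\ge\frac{w^2}{4r}-w\ge\frac{w^2}{8r}=2\mu.$$

Scale $X$ down so that $\sum_{i<j}|X_{ij}|=\mu$. The scaled matrix lies in $\mathcal K$ and vanishes on the edges of $G_0$, so its value is $p\mu$.

*Step 2: $\mathbb EZ_W\le p\mu/2$.* Let $B$ be the symmetric matrix obtained from $A$ by giving each edge an independent uniform sign. Symmetrization and the contraction principle (Boucheron et al., 2013, Chapter 11) give

$$\mathbb EZ_W\le2\,\mathbb E\sup_{X\in\mathcal K}\sum_{i<j}B_{ij}|X_{ij}|\le\mathbb E\sup_{X\in\mathcal K}\sum_{i,j}B_{ij}X_{ij}.$$

By Grothendieck's inequality, whose constant is less than $2$, this is at most $2\,\mathbb E\max_{y,z\in\{\pm1\}^W}y^{\mathsf T}Bz$.

Condition on $A$, and suppose it has $M$ edges. Each $y^{\mathsf T}Bz$ is subgaussian with variance proxy $4M$, so the expected maximum is at most $\sqrt{8Mw\ln4}$. Since $\mathbb EM\le pw^2/2$, we get $\mathbb EZ_W\le5\sqrt{pw^3}$. This is at most $p\mu/2$, because $\sqrt{pw}\ge160r$.

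*Step 3: union bound.* Every $X\in\mathcal K$ has $|X_{ij}|\le1$, so its sum has variance at most $p\mu$. Apply Fact 10 to a countable dense subset of $\mathcal K$, with $t=p\mu/2$:

$$\mathbb P[Z_W\ge p\mu]\le e^{-p\mu/22}=e^{-pw^2/(352r)}\le(Np)^{-2w}.$$

There are at most $(eN/w)^w\le(Np)^w$ sets $W$. So w.h.p. $Z_W<p\mu$ for all of them, an event that depends only on $G_0$. On this event, Step 1 gives $|T\setminus S|<w$. ∎

## Appendix B. Unconditional Lower Bounds

The following construction is used here and in Appendix C. Let $m\le N$ and $\ell=\lfloor k/m\rfloor$. Given $m$-vertex graphs $H_0,\dots,H_\ell$, form $\Gamma(H_0,\dots,H_\ell)$ in three steps.

1. Take their disjoint union, together with $k-\ell m$ isolated vertices.
2. Add $N-m$ *universal* vertices, each adjacent to every other vertex.
3. Relabel all $n$ vertices uniformly at random.

Let $S$ consist of $H_1,\dots,H_\ell$ and the $k-\ell m$ extra vertices of step 1. Let $W$ be the vertex set of $H_0$.

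For a given algorithm, let $\varphi_j$ be the expected fraction of $H_j$ that lies in $T$. For fixed $\beta\in(0,1]$ and large $n$, Markov's inequality applied to $|W\setminus T|$ gives

$$\varphi_0\ge\beta-o(1)\quad\Longrightarrow\quad\mathbb P\big[\,|T\setminus S|\ge\beta m/2\,\big]\ge\beta/2. \tag{2}$$

**Theorem 12** *Assume $(*)$ and fix $\beta>0$. For every algorithm with recall $\beta$ and all large $n$, some adversary forces $|T\setminus S|\ge\beta r\ln(Np)/(5p)$ with probability at least $\beta/2$. Conversely, if $T$ is a largest set inducing an $r$-colorable graph, then w.h.p. $|S\setminus T|\le|T\setminus S|=O(r\ln(Np)/p)$.*

**Proof** For the converse, note that $|T|\ge k$ and $|T\setminus S|\le r\alpha(G_0)$, and use Fact 9.

For the lower bound, put $h=\lfloor\ln(Np)/(2p)\rfloor$ and $m=rh$. By $(*)$, $m=o(k)$. W.h.p., $G_0$ has a proper coloring with at most $Np/\ln(Np)$ colors. Cut its color classes into sets of size $h$. At most $N/2$ vertices are left over, so we obtain at least $N/(2h)\ge r$ disjoint independent sets of size $h$. Let $W$ be the union of $r$ of them.

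The adversary completes $G_0[W]$ to the complete $r$-partite graph $K$ with parts of size $h$. It makes the rest of $V\setminus S$ universal. With copies of $K$ planted on $S$, it thus realizes $\Gamma(K,\dots,K)$, except with probability $o(1)$. By symmetry $\varphi_0=\varphi_1=\dots=\varphi_\ell$. The recall guarantee gives $\varphi_1\ge\beta-m/k-o(1)$. Now apply (2). ∎

**Proposition 13** *Assume $(*)$ and $r\to\infty$. For some adversary, w.h.p., every optimal SDP solution gives unit vectors to $\Omega(r^2/p)$ vertices outside $S$.*

**Proof** Fix $W\subseteq V\setminus S$ of size $m=\lfloor cr^2/p\rfloor$, for a small absolute constant $c$. Let $G[S]$ consist of two disjoint $r$-cliques and isolated vertices. Make $R=V\setminus(S\cup W)$ universal, and add no other edges.

By Fact 9, w.h.p. $\vartheta(\overline{G[W]})\le r$. Hence there are unit vectors $\mathbf z_i$ with $\langle\mathbf z_i,\mathbf z_j\rangle=-1/(r-1)$ on the edges of $G[W]$ (Karger et al., 1998). Take them orthogonal to $\mathbf u$, and set

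$$\mathbf v_i=\mathbf u/r+\sqrt{1-1/r}\;\mathbf z_i\qquad(i\in W).$$

Use the planted coloring on $S$ and zero vectors on $R$. This is a feasible solution of value $k+m$.

By (1), the squared lengths on any clique sum to at most $r$. If they sum to $t$ on $R$, they therefore sum to at most $r-t$ on each of the two planted cliques. The objective is then at most $k+m-t$. So every optimum has $t=0$, and has unit vectors on all of $S\cup W$. ∎

## Appendix C. Computational Lower Bounds

**Theorem 14** *Assume $(*)$. Fix $\beta,\delta,\eta\in(0,1)$ and suppose $r\ge n^\eta$. For every polynomial-time algorithm with recall $\beta$ and all large $n$, some adversary forces the following with probability at least $\beta/2$.*

*(a) $|T\setminus S|\ge r^{2-\delta}/\sqrt p$, if $p\le p_0<q$ for constants $p_0,q$ and $\mathrm{PC}(q)$ holds.*

*(b) $|T\setminus S|\ge r^{2-\delta}/p$, if $p=o(1)$ and Hypothesis 4 holds.*

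**Definition 15 (Decoy Pair)** *An $(m,r,p)$-decoy pair is a sequence of pairs $(\mathcal D_0,\mathcal D_1)$ of distributions on $m$-vertex graphs such that:*

- *a sample of $\mathcal D_0$ can be coupled to always contain a sample of $G(m,p)$;*
- *a sample of $\mathcal D_1$ always has chromatic number at most $r$;*
- *the acceptance probabilities of any polynomial-size circuit family on $\mathcal D_0$ and $\mathcal D_1$ differ by $o(1)$.*

It suffices to verify the first two properties outside events of probability $o(1)$. On those events we replace the sample by the complete graph or the empty graph, respectively.

**Lemma 16** *Suppose an $(m,r,p)$-decoy pair exists with $n^{\Omega(1)}\le m\le N$ and $m=o(k)$. Then for large $n$, some adversary forces any given polynomial-time algorithm with constant recall $\beta$ to have $|T\setminus S|\ge\beta m/2$ with probability at least $\beta/2$.*

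**Proof** Draw $H_0\sim\mathcal D_0$ and $H_1,\dots,H_\ell\sim\mathcal D_1$ independently. By the first two properties, $\Gamma(H_0,\dots,H_\ell)$ is an instance of Definition 1. Thus $\varphi_1=\dots=\varphi_\ell\ge\beta-m/k$.

Let $\varphi'_j$ be the corresponding fractions when $H_0$ is drawn from $\mathcal D_1$ instead. By symmetry, $\varphi'_0=\varphi'_1$.

For $j\in\{0,1\}$, consider the following test on input $H_0$. It builds $\Gamma$, runs the algorithm, and accepts if a random vertex of $H_j$ lies in $T$. Its advantage is $|\varphi_j-\varphi'_j|$. By averaging, we can fix $H_1,\dots,H_\ell$ without reducing the advantage, and the test becomes a circuit of size $\mathrm{poly}(m)$. Hence $|\varphi_j-\varphi_j'|=o(1)$. It follows that $\varphi_0\ge\beta-o(1)$, and (2) applies. ∎

### C.1. A single block

Fix $\varepsilon>0$ and put $\gamma=m^{-\varepsilon}$. Let $\mathcal P=\mathcal P(m,q,s,a)$ have parameters as in Hypothesis 3 or 4, and let $\mathcal Q=G(m,q)$.

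Draw $I$ and $x$ as in Definition 2. Let $U\subseteq[m]$ contain each vertex independently with probability $\gamma$, and set $y_u=x_u\mathbf 1[u\in U]$. We call $I\cap U$ the *block* of $y$. For a distribution $\nu$ on $[0,1]$, define $\mathcal P_\nu$ by drawing $y$ and $\theta\sim\nu$, and then including each edge $uv$ independently with probability $q(1-\theta y_uy_v)$.

**Lemma 17** *There is $D=D(\varepsilon)$ with the following property. Suppose $\mathcal P$ is hard. Let $\nu_0,\nu_1$ be fixed, finitely supported distributions on $[0,1]$ whose first $D$ moments agree. Then every polynomial-size circuit family distinguishes $\mathcal P_{\nu_0}$ from $\mathcal P_{\nu_1}$ with advantage at most $m^{-2}$, for all large $m$.*

**Proof** Put $d_0=\lceil8/\varepsilon\rceil$, and choose $D$ with $2\varepsilon\sqrt D>d_0^2+3d_0+10$. Suppose that some circuit family has advantage greater than $m^{-2}$ along a subsequence. Let $f(G)$ be its acceptance probability on a uniformly relabeled copy of $G$. Relabeling does not change the advantage.

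Let $\mathcal N_{U,\theta}G$ be the following random graph. Each pair inside $U$ independently keeps its status in $G$ with probability $\theta$. Every other pair is resampled as an edge with probability $q$. Define

$$F_U(G)=\mathbb E_{\theta\sim\nu_1}\mathbb E f(\mathcal N_{U,\theta}G)-\mathbb E_{\theta\sim\nu_0}\mathbb E f(\mathcal N_{U,\theta}G),\qquad g=\mathbb E_UF_U.$$

Then $|F_U|\le1$, the function $F_U$ depends only on $G[U]$, and $g$ is invariant under relabeling. With random $U$ and $\theta\sim\nu$, the map $\mathcal N_{U,\theta}$ sends $\mathcal P$ to $\mathcal P_\nu$. Therefore $|\mathbb E_{\mathcal P}\,g|>m^{-2}$.

A *local edit* of $G$ is a graph $G^{A\to B}$ obtained by replacing $G[A]$ with a graph $B$ on $A$, where $|A|\le d_0$. There are $O(m^{d_0})$ local edits. Put $\tau=m^{-5-d_0}$. We prove two claims.

- Under $\mathcal Q$, w.h.p. every local edit has $|g|<\tau/3$.
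- Under $\mathcal P$, w.h.p. some local edit has $|g|\ge\tau$.

By sampling, a polynomial-size circuit can w.h.p. estimate $g$ on all local edits to within $\tau/4$. So the two claims contradict the hardness of $\mathcal P$.

*The null case.* In the orthonormal $q$-biased Fourier basis, the coefficient of $g$ at a set of pairs $H$ is

$$\gamma^{|V(H)|}\big(\mathbb E_{\nu_1}\theta^{|H|}-\mathbb E_{\nu_0}\theta^{|H|}\big)\hat f(H).$$

It vanishes if $|H|\le D$. Otherwise $|V(H)|\ge\sqrt D$. By Parseval's identity, $\mathbb E_{\mathcal Q}\,g^2\le\gamma^{2\sqrt D}$.

For large $m$ we have $\min(q,1-q)\ge1/m$, so $\mathcal Q(G[A]=B)\ge m^{-d_0^2}$. Hence

$$\mathbb E_{\mathcal Q}\,g(G^{A\to B})^2=\mathbb E_{\mathcal Q}\big[g^2\mid G[A]=B\big]\le m^{d_0^2}\gamma^{2\sqrt D}.$$

By Markov's inequality and a union bound, the first claim fails with probability $O\big(m^{d_0^2+3d_0+10-2\varepsilon\sqrt D}\big)=o(1)$.

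*The planted case.* By symmetry, we may condition on $I$. The pairs not contained in $I$ are then independent, nondegenerate Bernoulli variables. Let $\{\psi_H\}$ be their orthonormal product basis. From now on, hats denote coefficients in this basis.

For $A\subseteq[m]$, put $\lambda(A)=\sum_{H:V(H)=A}\hat g(H)^2$. By symmetry, $\lambda(A)$ depends only on the *profile* $(|A\cap I|,|A\setminus I|)$. Let $\Lambda(i,j)$ be the sum of $\lambda(A)$ over all sets with profile $(i,j)$.

We have $\hat F_U(H)=0$ unless $V(H)\subseteq U$. By Cauchy–Schwarz, $\hat g(H)^2\le\gamma^{|V(H)|}\,\mathbb E_U\hat F_U(H)^2$. Summing over $H$, and recalling the mean of $g$, we get

$$\Lambda(i,j)\le\gamma^{i+j},\qquad\Lambda(0,0)>m^{-4}.$$

Choose $(i,j)$ to maximize $\Lambda(i,j)\gamma^{-(i+j)/2}$, and let $d=i+j$. Then

$$\gamma^{d/2}\ge\Lambda(i,j)\gamma^{-d/2}>m^{-4}.$$

It follows that $d\le d_0$ and $\Lambda(i,j)>m^{-8}$. Fix a set $A$ with this profile, so that $\lambda(A)\ge m^{-8-d_0}$.

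The proper supersets of $A$ carry much less weight than $A$. Count them by profile, using $\binom{s-i}{i'-i}\big/\binom s{i'}=\binom{i'}i\big/\binom si$ and its analogue outside $I$. This gives

$$\sum_{A'\supsetneq A}\lambda(A')=\lambda(A)\sum_{\substack{i'\ge i,\ j'\ge j\\ i'+j'>d}}\binom{i'}i\binom{j'}j\frac{\Lambda(i',j')}{\Lambda(i,j)}.$$

By maximality, the last ratio is at most $\gamma^{(i'+j'-d)/2}$. Since $\sum_{t\ge0}\binom{i+t}iz^t=(1-z)^{-i-1}$, we conclude that

$$\sum_{A'\supsetneq A}\lambda(A')\le\lambda(A)\big((1-\sqrt\gamma)^{-d-2}-1\big)=o(\lambda(A)). \tag{3}$$

Pick $H$ with $V(H)=A$ and $\hat g(H)^2\ge2^{-d_0^2}\lambda(A)$. Let $B$ be an independent copy of $G[A]$, and define

$$Y(G)=\mathbb E_B\big[g(G^{A\to B})\,\psi_H(B)\big]=\sum_{H':\,H'\cap\binom A2=H}\hat g(H')\,\psi_{H'\setminus H}(G).$$

The mean of $Y$ is $\hat g(H)$. Every other $H'$ in the sum has $V(H')\supsetneq A$, so (3) gives $\operatorname{Var}Y=o(\hat g(H)^2)$. By Chebyshev's inequality, w.h.p. $|Y|\ge|\hat g(H)|/2\ge\tau$.

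Finally, $\mathbb E|\psi_H|\le1$, so $|Y(G)|\le\max_B|g(G^{A\to B})|$. This proves the second claim. ∎

**Lemma 18** *For every $D$ and $\kappa\in(0,1)$, there are finitely supported distributions $\nu_0$ on $[0,\kappa]$ and $\nu_1$ on $[0,1]$ whose first $D$ moments agree, with $\nu_1(\{1\})>0$.*

**Proof** Choose distinct $t_0,\dots,t_D\in[0,\kappa]$. Lagrange interpolation gives reals $c_j$ with $\phi(1)=\sum_jc_j\phi(t_j)$ for every polynomial $\phi$ of degree at most $D$. So the positive measures

$$\sum_{c_j>0}c_j\delta_{t_j}\qquad\text{and}\qquad\delta_1+\sum_{c_j<0}|c_j|\delta_{t_j}$$

have the same moments of orders $0,\dots,D$. Divide both by their common mass. ∎

### C.2. Many blocks

**Proposition 19** *Fix $\varepsilon\in(0,1/8)$ and $\zeta\in(0,1/3)$. Suppose that either $q$ is constant and $\mathrm{PC}(q)$ holds, or $q=o(1)$, $mq\ge m^{\Omega(1)}$ and Hypothesis 4 holds. Then an $\big(m,\ m^{3\varepsilon}\sqrt{mq},\ (1-3\zeta)q\big)$-decoy pair exists.*

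**Proof** Take $s=\lfloor\gamma\sqrt{m/q}\rfloor$, and take $a$ as in the relevant hypothesis. A given vertex lies in the block with probability

$$\rho=\gamma s/m=(1-o(1))\,\gamma^2/\sqrt{mq}.$$

Put $J=\lceil(\ln m)^2/\rho\rceil$. For large $m$ we have $a\le2\rho/\gamma$, and so

$$J\le m^{3\varepsilon}\sqrt{mq}\le m,\qquad J\rho^2\le m^{-\varepsilon},\qquad a(\ln m)^2=o(1),\qquad Ja^2=o(1). \tag{4}$$

Let $c=\lceil3/\varepsilon\rceil$ and $\kappa=\zeta/c$. Take $\nu_0,\nu_1$ from Lemma 18, with $D$ from Lemma 17.

To sample from $\mathcal D_i$, draw independent copies $y^1,\dots,y^J$ of $y$ and independent $\theta_1,\dots,\theta_J\sim\nu_i$. Include each edge $uv$ independently with probability

$$p_{uv}=\min\Big\{1,\ (1-\zeta)\,q\prod_{b=1}^J\big(1-\theta_b\,y^b_uy^b_v\big)\Big\}.$$

*$\mathcal D_1$ is colorable.* A block with $\theta_b=1$ is an independent set. A vertex avoids all such blocks with probability

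$$\big(1-\rho\,\nu_1(\{1\})\big)^J=e^{-\Omega(\ln^2m)}.$$

So w.h.p. these blocks cover $[m]$, and the graph is $J$-colorable.

*$\mathcal D_0$ contains a random graph.* A given pair lies in $c$ or more blocks with probability at most $(J\rho^2)^c\le m^{-3}$. So w.h.p. no pair does. The $b$-th factor in $p_{uv}$ is at least $1-\kappa$ if both $u$ and $v$ lie in block $b$. Otherwise it is at least $1-a^2$. By (4), all pairs then satisfy

$$p_{uv}\ge(1-\zeta)\,q\,(1-\kappa)^c(1-a^2)^J\ge(1-3\zeta)q.$$

The edges are conditionally independent, which gives the required coupling.

*Indistinguishability.* Let $\mathcal E$ be the event that every vertex lies in at most $3\ln^2m$ blocks. By the Chernoff bound, $\mathbb P[\neg\mathcal E]=e^{-\Omega(\ln^2m)}$.

The $b$-th factor exceeds $1$ only if exactly one of $u,v$ lies in block $b$, and it never exceeds $1+a$. So on $\mathcal E$, every subproduct of the factors is at most

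$$(1+a)^{6\ln^2m}=1+o(1)\le\frac1{1-\zeta}. \tag{5}$$

Let $\mathcal H_b$ be the hybrid distribution in which $\theta_1,\dots,\theta_b\sim\nu_1$ and the remaining $\theta$'s follow $\nu_0$. Thus $\mathcal H_0=\mathcal D_0$ and $\mathcal H_J=\mathcal D_1$.

Given a graph, sample $(y^{b'},\theta_{b'})$ for all $b'\ne b$ as in $\mathcal H_b$. Then retain each edge $uv$ independently with probability

$$\min\Big\{1,\ (1-\zeta)\prod_{b'\ne b}\big(1-\theta_{b'}y_u^{b'}y_v^{b'}\big)\Big\}.$$

By (5), neither this minimum nor the one defining $p_{uv}$ truncates on $\mathcal E$. So this efficient map sends $\mathcal P_{\nu_0}$ to $\mathcal H_{b-1}$ and $\mathcal P_{\nu_1}$ to $\mathcal H_b$, each up to total variation distance $\mathbb P[\neg\mathcal E]$.

Given a circuit family, apply Lemma 17 at the index $b$ where its advantage between consecutive hybrids is largest. Its advantage between $\mathcal D_0$ and $\mathcal D_1$ is at most $J\big(m^{-2}+2\,\mathbb P[\neg\mathcal E]\big)=o(1)$. ∎

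**Proof of Theorem 14** By $(*)$, $r^2/p\le\min(N,k)$. So every $m$ with $r\le m\le r^{2-\delta/2}/p$ meets the size conditions of Lemma 16.

*Part (b).* Apply Proposition 19 with

$$m=\lfloor r^{2-\delta/2}/p\rfloor,\qquad q=2p,\qquad\zeta=1/6,\qquad\varepsilon=\eta\delta/20.$$

Here $mq\ge r\ge m^\eta$ and $(1-3\zeta)q=p$. The number of colors is at most $\sqrt2\,n^{3\varepsilon}r^{1-\delta/4}\le r$ for large $n$. Lemma 16 now gives $\beta m/2\ge r^{2-\delta}/p$ false positives.

*Part (a).* Put $m_0=\lfloor r^{2-\delta/2}\rfloor$ and $\varepsilon=\delta/48$, and choose $\zeta$ with $(1-3\zeta)q=p_0$. Proposition 19 gives an $(m_0,\,r^{1-\delta/8},\,p_0)$-decoy pair.

Put $L=\lfloor\sqrt{p_0/p}\rfloor\ge1$ and $m=Lm_0$. In both distributions, replace each vertex by a group of $L$ vertices and each edge by a complete bipartite graph. Place an independent copy of $G(L,p)$ inside each group. This map is efficient, so it preserves indistinguishability.

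Contracting the groups in $G(m,p)$ gives $G(m_0,p_1)$ with $p_1\le L^2p\le p_0$. The contracted graph is independent of the edges inside the groups. Hence the new $\mathcal D_0$ can be coupled to contain $G(m,p)$.

Since $Lp\le1$, w.h.p. all degrees inside the groups are at most $\ln m$. The new $\mathcal D_1$ then has chromatic number at most $r^{1-\delta/8}(1+\ln m)\le r$.

We have obtained an $(m,r,p)$-decoy pair with $m=\Theta(r^{2-\delta/2}/\sqrt p)$. Lemma 16 completes the proof. ∎

## Appendix D. Missed Vertices

To complete the table in Section 1.2, we adapt the reduction of Kothari et al. (2023) to approximate recovery.

**Proposition 20** *Assume $(*)$ and $Np\ge n^{\Omega(1)}$, and fix $\delta>0$. Suppose that either $p$ is constant and $\mathrm{PC}(2p-p^2)$ holds, or $p=o(1)$ and Hypothesis 4 holds. Then no polynomial-time algorithm achieves, w.h.p. against every adversary, both*

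$$|T\setminus S|\le N^{1-\delta}\qquad\text{and}\qquad|S\setminus T|\le N^{-\delta}\,r\sqrt{N/p}.$$

**Proof** Suppose such an algorithm exists. By decreasing $\delta$, we may assume $Np\ge N^{2\delta}$. Put $s=\lfloor N^{-\delta/3}\sqrt{N/p}\rfloor\le N^{1-\delta}$ and $m=N+s$. Take $a$ as in the relevant hypothesis, and set $q'=p/(1-a^2)$ and $q=2q'-q'^2$. We distinguish $\mathcal P(m,q,s,a)$ from $G(m,q)$.

Send each input edge to $G_1$ only, to $G_2$ only, or to both, with probabilities $q'(1-q')/q$, $q'(1-q')/q$ and $q'^2/q$.

Add $r-1$ new independent sets of size $s$ to $G_1$. Every pair that involves a new vertex and does not lie inside one of these sets becomes an edge with probability $q'(1+a)$. Then add $k-rs$ isolated vertices, relabel at random, and run the algorithm. Let $T'$ be the set of original vertices in its output. Put $t=\lceil2N^{1-\delta}\rceil$, and accept if $|T'|\le t$ and $\vartheta(G_2[T'])\ge s/2$.

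In the planted case, the constructed graph is an instance of Definition 1, where $S$ consists of $I$ and all added vertices. The $r$ independent sets of size $s$ are exchangeable. On the event that the algorithm succeeds, it therefore misses at most $N^{-\delta}\sqrt{N/p}=o(s)$ vertices of $I$ in expectation. So w.h.p. $|T'|\le t$ and $|T'\cap I|\ge2s/3$. Since $I$ is independent in $G_2$, the test accepts.

In the null case, $G_2\sim G(m,q')$ is independent of $G_1$, and hence of $T'$. If $|T'|\le t$, pad $T'$ to size $t$, which can only increase $\vartheta$. By Fact 9, w.h.p. $\vartheta(G_2[T'])=O(\sqrt{t/p})=o(s)$, and the test rejects. This contradicts the hypothesis. ∎
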